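# Exact minimax rate of strong consistency for the Priestley–Chao estimator in equispaced regression with widely orthant dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric regression with centered widely orthant dependent errors that have dominating coefficients $g(n)$ and variances at most $\sigma^2$. Suppose that the design is equispaced, the regression function is Hölder of order $\alpha>0$ with constant $L$, and $\log g(n)=o(n)$. We show that the smallest almost sure error that an estimator can guarantee, uniformly on intervals expanding slowly enough to $(0,1)$, is asymptotically
$$A_\alpha L^{1/(2\alpha+1)}\Big\{\frac{2\sigma^2}{n}\Big(\log g(n)+\frac{\log n}{2\alpha+1}\Big)\Big\}^{\alpha/(2\alpha+1)},$$
where $A_\alpha$ is the value of an extremal problem. The upper bound assumes bounded moments of order $2+1/\alpha$ if $\log g(n)=O(n^{1-c})$ for some $c>0$, and a bounded exponential moment otherwise. Priestley–Chao estimators attain $A_\alpha$ for $\alpha\le1$ and come arbitrarily close to it for $\alpha>1$. The number $A_\alpha$ equals its counterpart for independent Gaussian errors if and only if $\alpha\le 1$. If $\log g(n)\ne o(n)$, no estimator is consistent over the whole class. We also obtain upper bounds on strong and complete consistency for general designs.

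**MSC:** 62G08; 62G20; 60F15

**Keywords:** Strong consistency; Complete consistency; Exact constant; Minimax lower bound; Nonparametric regression model; Widely orthant dependent

## 1 Introduction

We work with the fixed design regression model
$$Y_i=f(x_i)+\varepsilon_i,\qquad 1\le i\le n. \tag{1}$$
The function $f$ on $[0,1]$ is unknown. The points $0=x_0\le x_1\le\dots\le x_n=1$ may depend on $n$, and the errors are the first $n$ terms of one infinite sequence. Given a kernel $K$ and bandwidths $h_n$, the estimator of Priestley and Chao [1], or P–C estimator, is
$$f_n(x)=\sum_{i=1}^nY_i\,\frac{x_i-x_{i-1}}{h_n}K\Big(\frac{x-x_i}{h_n}\Big). \tag{2}$$

For independent errors, this estimator was analyzed in [1], by Benedetti [2] and by Stadtmüller [3]. For Gaussian noise even the exact minimax constant in the uniform norm is known. Korostelev [4] found it for Hölder smoothness $\alpha\le1$, and Donoho [5] expressed it, in the white noise model, through an optimal recovery problem for every $\alpha$. Yang and Wang [6] proved strong consistency of (2) for negatively associated (NA) errors, and Wu et al. [7] obtained rates for extended negatively dependent (END) errors. Both structures are covered by the following notion of Wang et al. [8].

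**Definition 1.1** Random variables $X_1,\dots,X_n$ are *widely orthant dependent* (WOD) with coefficient $G\ge1$ if, for all real $t_1,\dots,t_n$,
$$P\Big(\bigcap_i\{X_i>t_i\}\Big)\le G\prod_iP(X_i>t_i),\qquad P\Big(\bigcap_i\{X_i\le t_i\}\Big)\le G\prod_iP(X_i\le t_i).$$
A sequence is WOD with *dominating coefficients* $g(n)$ if, for each $n$, its first $n$ terms are WOD with coefficient $g(n)$.

A subfamily inherits the coefficient. We may therefore replace $g(n)$ by $\inf_{k\ge n}g(k)$, and we always take $g$ nondecreasing.

The closest earlier work is that of He [9]. With $\delta_n=\max_i(x_i-x_{i-1})$, that paper assumes
$$\delta_n/h_n=O(n^{-1/r}(\log n)^{-s}),\qquad g(n)=O(e^{(\log n)^a}),\qquad r,s>1,\quad 0\le a<s. \tag{3}$$
It proves strong and complete consistency at a fixed point under moments of order $r$ and $r+1$, respectively. Under moments of order $2r$ and $2r+2$, it bounds the stochastic error by $o(n^{-1/(2r)})$ in the same two senses. For Lipschitz $f$, the resulting rates approach $n^{-1/3}$ up to an arbitrarily small power of $n$. He and Chen [10] obtained similar rates for wavelet estimators with $m$-END errors. Further limit theorems for weighted sums of WOD variables, several with applications to regression, are due to Shen [11], Wang et al. [12], Chen and Sung [13], Chen et al. [14] and Zhu et al. [15]. As far as we know, this literature contains neither an exact constant nor a lower bound showing how much accuracy is lost through $g(n)$.

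Our main result, Theorem 2.4, supplies both for the equispaced design and Hölder classes, under the moment conditions stated in the abstract. Its lower bound holds for every estimator, with one fixed error sequence and a regression function that does not change with $n$. Dependence has two effects. First, $\log g(n)$ is added to the usual logarithmic factor. Second, the orthant inequalities control positive and negative weights only separately. This changes the optimal recovery problem and strictly increases the constant for $\alpha>1$, even when $g\equiv1$. We also prove two theorems for general designs that strengthen the consistency results and stochastic error bounds of [9].

Below, $C$ and $c$ are positive constants that may change from line to line, and $u^\pm=\max(\pm u,0)$. We write $|\cdot|_q$ for $\ell^q$ norms and $\|\cdot\|_q$ for $L^q$ norms. We use the two mutually dual norms
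$$\|K\|_\oplus=\|K^+\|_2+\|K^-\|_2,\qquad \|\phi\|_\vee=\max\{\|\phi^+\|_2,\|\phi^-\|_2\}.$$
For $\sigma>0$, $\mathcal W(g,\sigma)$ is the class of WOD sequences with coefficients $g(n)$, $E\varepsilon_i=0$ and $E\varepsilon_i^2\le\sigma^2$.

Section 2 states the results, Sect. 3 collects the lemmas, and Sect. 4 proves the theorems.

## 2 Main results

Put $S_n=f_n-Ef_n$ and $\|F\|_{(n)}=\sup_{\tau_n\le x\le1-\tau_n}|F(x)|$, where $\tau_n$ serves to exclude the boundary bias. The positive sequence $\ell_n$ in the third assumption is specified in each theorem that uses it.

- **(A₁)** $K$ is bounded, integrable and Lipschitz of order $\beta\in(0,1]$, and $\int K=1$.
- **(A₂)** $h_n\to0$, $\tau_n\to0$, $\tau_n/h_n\to\infty$, and $\delta_n/h_n\le1/N_n$ for a nondecreasing sequence $N_n\to\infty$. Either $K$ has compact support or $h_n^{-1}(\delta_n/h_n)^\beta\to0$.
- **(A₃)** $\rho_n:=(\ell_n/N_n)^{1/2}\to0$, and one of the following holds for some $c>0$:
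  - (i) $\sup_iEe^{c|\varepsilon_i|}<\infty$;
  - (ii) $\rho_n=O(n^{-c})$, and there is $p>2$ with $\sup_iE|\varepsilon_i|^p<\infty$ and $n\rho_n^p=O(\ell_n)$.

*Remark 2.1* If $N_n=nh_n$, the last condition reads $h_n\ge c(\ell_n/n)^{1-2/p}$. For $\ell_n\asymp\log n$, this is the bandwidth condition of Einmahl and Mason [16] for independent data.

We begin with general designs.

**Theorem 2.1** *Assume (A₁) and (A₂), and let $f$ be continuous on $[0,1]$. Let the errors be centered and WOD with coefficients $g(n)$, with $\sup_iE|\varepsilon_i|^p<\infty$ for some $p>1$. Let $2\le t_n\uparrow\infty$ satisfy $t_n\le N_n/\log(ng(n))$ for large $n$.*

*(i) If $\sum_nN_n^{-1}(t_n\log t_n)^{1-p}<\infty$, then $\|f_n-f\|_{(n)}\to0$ a.s.*

*(ii) If $\sum_n(t_n\log t_n)^{1-p}<\infty$, then $f_n(x)\to f(x)$ completely for each $x\in(0,1)$.*

**Theorem 2.2** *Let $\{\varepsilon_i\}\in\mathcal W(g,\sigma)$, and assume (A₁)–(A₃) with $\ell_n=\log(ng(n)/h_n)$. Then*
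$$\limsup_{n\to\infty}\rho_n^{-1}\sup_{0\le x\le1}|S_n(x)|\le\sqrt2\,\sigma\|K\|_\oplus\quad\text{a.s.} \tag{4}$$
*In case (A₃)(ii), suppose further that $\sum_{n\ge2}\rho_n^{p-2}(\log n)^{1-p}<\infty$. Then, in either case, $\sum_nP(|S_n(x)|>t\rho_n)<\infty$ for all $x\in[0,1]$ and $t>\sqrt2\sigma\|K\|_\oplus$.*

*Remark 2.2* Under (3), take $N_n\asymp n^{1/r}(\log n)^s$ and $t_n\asymp n^{1/r}$. Theorem 2.1 with $p=r$ and $p=r+1$ then gives Theorems 2.1 and 2.2 of [9]. Moreover,
$$\rho_n=O\big(n^{-1/(2r)}(\log n)^{(\max(a,1)-s)/2}\big)=o(n^{-1/(2r)}).$$
Hence Theorem 2.2 with $p=2r$ and $p=2r+2$ sharpens the stochastic terms in Theorems 2.3 and 2.4 of [9]. The almost sure statements are now uniform in $x$. Given enough moments, $\log g(n)$ may also grow like a power of $n$.

For the equispaced design the logarithm can be reduced, and the bound becomes exact.

**Theorem 2.3** *Let $x_i=i/n$, and assume (A₁) and (A₂) with $N_n=nh_n$ and $K$ compactly supported. Let $\ell_n=\log(g(n)/h_n)$ satisfy $\ell_n/\log\log n\to\infty$ and $\ell_n/N_n\to0$.*

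*(i) If $\{\varepsilon_i\}\in\mathcal W(g,\sigma)$ and (A₃) holds, then*
$$\limsup_{n\to\infty}\Big(\frac{nh_n}{2\log(g(n)/h_n)}\Big)^{1/2}\|S_n\|_{(n)}\le\sigma\big(\|K^+\|_2+\|K^-\|_2\big)\quad\text{a.s.} \tag{5}$$

*(ii) Equality holds a.s. in (5) for some sequence in $\mathcal W(g,\sigma)$ satisfying (A₃)(i).*

We now compare the P–C estimator with all others. For $\alpha>0$, let $m=\lceil\alpha\rceil-1$ and
$$[\phi]_\alpha=\sup_{u\ne v}\frac{|\phi^{(m)}(u)-\phi^{(m)}(v)|}{|u-v|^{\alpha-m}},\qquad \Sigma(\alpha,L)=\{f\in C^m[0,1]:[f]_\alpha\le L\}.$$
With $\phi$ ranging over $C^m(\mathbb R)$, define
$$A_\alpha=\sup\{\phi(0):[\phi]_\alpha\le1,\ \|\phi^+\|_2\le1,\ \|\phi^-\|_2\le1\}, \tag{6}$$
and set
$$\lambda_n=\log g(n)+\frac{\log n}{2\alpha+1},\qquad h_n=\Big(\frac{2\sigma^2\lambda_n}{L^2n}\Big)^{1/(2\alpha+1)},\qquad\psi_n=Lh_n^\alpha. \tag{7}$$
An *estimator* is any sequence $\hat f_n(x)=\hat f_n(x;Y_1,\dots,Y_n)$ that is Borel in the data for each $x$. It may depend on $\alpha$, $L$ and the law of the errors.

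**Theorem 2.4** *Let $x_i=i/n$ and $\alpha,L,\sigma>0$. In (i) and (ii), suppose that $\log g(n)=o(n)$, that $h_n$ is given by (7), and that $\tau_n\to0$ and $\tau_n/h_n\to\infty$.*

*(i) For each $\eta>0$ there is a compactly supported kernel, depending only on $\alpha$ and $\eta$, such that*
$$\limsup_{n\to\infty}\psi_n^{-1}\|f_n-f\|_{(n)}\le A_\alpha+\eta\quad\text{a.s.}$$
*for all $f\in\Sigma(\alpha,L)$ and all sequences in $\mathcal W(g,\sigma)$ satisfying (A₃)(i). If $\log g(n)=O(n^{1-c})$ for some $c>0$, then (A₃)(i) may be replaced by $\sup_iE|\varepsilon_i|^{2+1/\alpha}<\infty$. For $\alpha\le1$, the kernel $K_\alpha$ proportional to $(A_\alpha-|u|^\alpha)^+$ gives the bound with $\eta=0$.*

*(ii) There is a sequence in $\mathcal W(g,\sigma)$ satisfying (A₃)(i) with the following property. For every estimator there is $f\in\Sigma(\alpha,L)$ such that*
$$\limsup_{n\to\infty}\psi_n^{-1}\|\hat f_n-f\|_{(n)}\ge A_\alpha\quad\text{a.s.}$$
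*If $g$ is bounded, this sequence can be taken Gaussian and NA.*

*(iii) If $\limsup_n n^{-1}\log g(n)>0$, there are a bounded sequence in $\mathcal W(g,\sigma)$, a point $x\in(0,1)$ and two functions in $\Sigma(\alpha,L)$ such that no estimator is weakly consistent at $x$ for both.*

Let $A_\alpha^0=\sup\{\phi(0):[\phi]_\alpha\le1,\ \|\phi\|_2\le1\}$. With $g\equiv1$, the quantity $A^0_\alpha\psi_n$ is the Gaussian asymptotic minimax risk of [4, 5].

**Theorem 2.5** *If $0<\alpha\le1$, then*
$$A_\alpha=A_\alpha^0=\Big(\frac{(\alpha+1)(2\alpha+1)}{4\alpha^2}\Big)^{\alpha/(2\alpha+1)}. \tag{8}$$
*If $\alpha>1$, then $A_\alpha^0<A_\alpha\le2^{\alpha/(2\alpha+1)}A_\alpha^0$.*

Taking $\alpha=1$ and rescaling the kernel gives an explicit statement.

**Corollary 2.1** *Let $x_i=i/n$, $f\in\Sigma(1,L)$ and $\log g(n)=O(n^{1-c})$ for some $c>0$. Let $\{\varepsilon_i\}\in\mathcal W(g,\sigma)$ have bounded third absolute moments. Take $K(u)=(1-|u|)^+$, $h_n=\{\sigma^2\log(ng(n)^3)/(L^2n)\}^{1/3}$, and $\tau_n$ as in (A₂). Then*
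$$\limsup_{n\to\infty}\Big(\frac{n}{\log(ng(n)^3)}\Big)^{1/3}\|f_n-f\|_{(n)}\le(L\sigma^2)^{1/3}\quad\text{a.s.}$$
*No estimator achieves a smaller constant for all such functions and errors.*

*Remark 2.3* For this design, Corollary 2.3 of [9] requires more than three moments and polylogarithmic $\log g(n)$. Its rate is pointwise and is slower by a power of $n$. Corollary 2.1 also allows $g(n)=\exp(n^\kappa)$ with $0<\kappa<1$, where the exact rate is $n^{-(1-\kappa)/3}$. Our lower bounds concern the equispaced design only, and the bandwidth (7) uses $\alpha$, $L$, $\sigma$ and $g$.

*Remark 2.4* When $\log g(n)\le n^{o(1)}$, the order $2+1/\alpha$ in Theorem 2.4(i) cannot be lowered. Take $f=0$ and i.i.d. symmetric errors with $P(|\varepsilon_1|>t)\sim ct^{-q}$, where $2<q<2+1/\alpha$. With probability tending to one, $\max_{n/3\le i\le2n/3}|\varepsilon_i|\ge n^{1/q}/\log n$. Reversing the sign of the maximal error shows that $\|f_n\|_{(n)}\ge\|K\|_\infty n^{1/q}/(nh_n\log n)$ with probability at least $1/2-o(1)$. This is of larger order than $\psi_n$, because $nh_n\psi_n=n^{\alpha/(2\alpha+1)+o(1)}$.

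## 3 Preliminary lemmas

The first lemma is a standard consequence of Definition 1.1; see Wang et al. [8].

**Lemma 3.1** *If $X_1,\dots,X_n$ are WOD with coefficient $G$, then so are $F_1(X_1),\dots,F_n(X_n)$ for nondecreasing functions $F_i$. Moreover, $E\exp(\sum s_iX_i)\le G\prod Ee^{s_iX_i}$ if the $s_i$ are all nonnegative or all nonpositive.*

For $y>0$, put $T_y(u)=\max\{-y,\min(u,y)\}$ and $\varepsilon^{[y]}=T_y(\varepsilon)-ET_y(\varepsilon)$.

**Lemma 3.2** *Let $E\varepsilon=0$ and $E|\varepsilon|^p\le C_0$, where $p>1$. With $C$ depending only on $p$ and $C_0$,*
$$|\varepsilon-\varepsilon^{[y]}|\le(|\varepsilon|-y)^++E(|\varepsilon|-y)^+,\qquad E(|\varepsilon|-y)^+\le Cy^{1-p}, \tag{9}$$
$$\log E\exp(s\varepsilon^{[y]})\le Cs^2y^{(2-p)^+}e^{2|s|y}. \tag{10}$$
*If $p>2$ and $q=\min(p,3)$, then also*
$$\log E\exp(s\varepsilon^{[y]})\le\tfrac12s^2E\varepsilon^2+C|s|^qe^{2|s|y}. \tag{11}$$

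*Proof* The bounds (9) follow from $E\varepsilon=0$ and $(|u|-y)^+\le|u|^py^{1-p}$. The variable $\varepsilon^{[y]}$ is centered and bounded by $2y$. Its variance is at most $\min\{E\varepsilon^2,Cy^{(2-p)^+}\}$, and for $p>2$ its $q$th absolute moment is at most $C$. Now use $e^u\le1+u+u^2e^{|u|}$ for (10) and $e^u\le1+u+u^2/2+|u|^qe^{|u|}$ for (11). □

The next lemma uses classical dyadic chaining, arranged so that the leading constant is preserved.

**Lemma 3.3** *Let $D\ge1$, $0<\beta\le1$ and $0<\eta<1$. There is $\Gamma=\Gamma(D,\beta,\eta)$ with the following property. Let $N,v,\kappa>0$ and $z\ge1$, and let $a(\theta)\in\mathbb R^n$, $\theta\in[0,1]^2$, satisfy*
$$|a(\theta)|_\infty\le D,\qquad|a(\theta)^+|_2+|a(\theta)^-|_2\le\kappa\sqrt N,$$
$$\max\{|a(\theta)-a(\theta')|_\infty,\ N^{-1/2}|a(\theta)-a(\theta')|_2\}\le D|\theta-\theta'|_\infty^{\beta/2}.$$
*If $X_1,\dots,X_n$ are WOD with coefficient $G$ and*
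$$Ee^{sX_i}\le e^{vs^2/2}\quad\text{for }|s|\le\Gamma\sqrt{z/(vN)}, \tag{12}$$
*then*
$$P\Big(\sup_\theta\Big|\sum_ia_i(\theta)X_i\Big|>(\kappa+3\eta)\sqrt{2vNz}\Big)\le\Gamma Ge^{-z}.$$

*Proof* Put $t=\sqrt{2vNz}$ and take $\Gamma\ge\sqrt2D/\eta$. Suppose that $w$ has nonnegative entries, $|w|_2\le k\sqrt N$ and $|w|_\infty\le kD/\eta$. By Lemma 3.1 and Chernoff's bound with parameter $k^{-1}\sqrt{2z/(vN)}$,
$$P\Big(\Big|\sum_iw_iX_i\Big|>jkt\Big)\le2Ge^{-(2j-1)z},\qquad j\ge1. \tag{13}$$

Choose $j_0$ with $2D\sum_{j>j_0}j2^{-j\beta/2}\le\eta$. Let $\theta^{(j)}$ be $\theta$ rounded down to the grid of mesh $2^{-j}$, which has at most $4^{j+1}$ points. We apply (13) to two families of vectors:

- to $w=a(\theta^{(j_0)})^\pm$, with $j=1$ and $k=N^{-1/2}|w|_2+\eta$;
- for each $j>j_0$, to $w=(a(\theta^{(j)})-a(\theta^{(j-1)}))^\pm$, with $k=D2^{-j\beta/2}$.

Since $\theta^{(j)}$ determines $\theta^{(j-1)}$, the exceptional events have total probability at most
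$$4Ge^{-z}\Big(4^{j_0+1}+\sum_{j>j_0}4^{j+1}e^{-2(j-1)}\Big).$$
The series converges because $4<e^2$. Outside these events, telescoping and continuity bound the supremum by $(\kappa+2\eta)t+\eta t$. □

Put $a_{ni}(x)=N_n(x_i-x_{i-1})h_n^{-1}K((x-x_i)/h_n)$, so that $N_nS_n(x)=\sum_ia_{ni}(x)\varepsilon_i$.

**Lemma 3.4** *Assume (A₁) and (A₂). Uniformly in $x\in\mathbb R$ and $|u|\le1$, the vectors $a_n(x)=(a_{ni}(x))_i$ satisfy*
$$|a_n(x)|_\infty\le C,\qquad|a_n(x)|_1\le CN_n,\qquad|a_n(x)^\pm|_2^2\le N_n(\|K^\pm\|_2^2+o(1)),$$
$$|a_n(x+uh_n)-a_n(x)|_\infty\le C|u|^\beta,\qquad|a_n(x+uh_n)-a_n(x)|_2^2\le CN_n|u|^\beta.$$
*If $f$ is continuous on $[0,1]$ and the errors are centered, then $\|Ef_n-f\|_{(n)}\to0$.*

*Proof* Each of the functions $F=K,|K|,(K^\pm)^2$ is Lipschitz of order $\beta$. Hence
$$\sum_i\frac1{h_n}\int_{x_{i-1}}^{x_i}\Big|F\Big(\frac{x-x_i}{h_n}\Big)-F\Big(\frac{x-t}{h_n}\Big)\Big|\,dt$$
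is $O(h_n^{-1}(\delta_n/h_n)^\beta)$ in general, and $O((\delta_n/h_n)^\beta)$ if $K$ has compact support. By (A₂), it tends to zero uniformly in $x$. Together with $N_n(x_i-x_{i-1})/h_n\le1$, this gives the first four bounds. The fifth follows from $|w|_2^2\le|w|_\infty|w|_1$.

If $\omega$ is the modulus of continuity of $f$, the same estimate gives
$$\|Ef_n-f\|_{(n)}\le o(1)+\|K\|_1\{\omega(\delta_n)+\omega(\tau_n)\}+2\|f\|_\infty\int_{|u|>\tau_n/h_n}|K(u)|\,du\to0.\qquad\square$$

The following blocking argument needs no regularity of $g$ beyond monotonicity.

**Lemma 3.5** *Assume the hypotheses for (4) or for (5), and let $0<\eta<1/4$ and $H>0$. There are integers $n_1<n_2<\cdots$ and variables $X_{k1},\dots,X_{kn_k}$, WOD with coefficient $g(n_k)$, such that the following hold for large $k$.*

*(a) $k\le C\log n_k$. For $n_{k-1}<n\le n_k$, each of $n$, $N_n$ and $1+\log g(n)$ is at least $(1+\eta)^{-1}$ times its value at $n_k$.*

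*(b) $Ee^{sX_{ki}}\le\exp\{(1+\eta)\sigma^2s^2/2\}$ for $|s|\le H\rho_{n_k}$.*

*(c) Under (A₃)(i), $X_{ki}=\varepsilon_i$. Under (A₃)(ii), $E|\varepsilon_i-X_{ki}|\le C(\rho_{n_k}/\log n_k)^{p-1}$. In both cases, $\sum_{i\le n_k}|\varepsilon_i-X_{ki}|=o(N_{n_k}\rho_{n_k})$ a.s.*

*Proof* Take the integer parts of the logarithms to base $1+\eta$ of $n$, $N_n$ and $1+\log g(n)$. Let $n_k$ be the end of the $k$th maximal run on which all three are constant. The three sequences are nondecreasing. They are $O(n)$, since $\delta_n\ge1/n$ and $\rho_n\to0$. This proves (a).

Under (A₃)(i), we have $\log Ee^{s\varepsilon_i}\le\sigma^2s^2/2+C|s|^3$ for small $|s|$, which gives (b).

Under (A₃)(ii), write $\rho=\rho_{n_k}$ and $q=\min(p,3)$, and put
$$X_{ki}=\varepsilon_i^{[y]},\qquad y=\frac{q-2}{4H}\,\rho^{-1}\log(1/\rho).$$
For $|s|\le H\rho$ we have $|s|^{q-2}e^{2|s|y}\le C\rho^{(q-2)/2}\to0$, so (11) gives (b). Since $\log(1/\rho)\ge c\log n_k$, (9) gives the moment bound in (c). Finally, $N_{n_k}\rho=\ell_{n_k}/\rho$, so
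$$\frac{E\sum_{i\le n_k}|\varepsilon_i-X_{ki}|}{N_{n_k}\rho}\le C\,\frac{n_k\rho^p}{\ell_{n_k}}(\log n_k)^{1-p}\le Ck^{1-p}.$$
This is summable because $p>2$, and the almost sure assertion follows. □

Next we adapt the optimal recovery duality used by Donoho [5] to problem (6).

**Lemma 3.6** *The constant $A_\alpha$ is finite, and (6) is unchanged if $\phi$ is required to have compact support. For each $\eta>0$ there are $R\ge1$, $B\ge0$ and $K\in C_c^\infty(-R,R)$ with $\int K=1$ such that*
$$B+\|K\|_\oplus\le A_\alpha+\eta,\qquad\Big|\phi(0)-\int K\phi\Big|\le B[\phi]_\alpha\quad(\phi\in\mathcal H_R), \tag{14}$$
*where $\mathcal H_R=\{\phi\in C^m[-R,R]:[\phi]_\alpha<\infty\}$. For $\alpha\le1$, (8) holds, and (14) holds with $\eta=0$ for $K=K_\alpha$.*

*Proof* On a unit interval, $\phi$ differs from its Taylor polynomial of degree $m$ by at most $[\phi]_\alpha$, and the same is true of the derivatives up to order $m$. All norms on polynomials of degree at most $m$ are equivalent. Therefore, on any interval of length at least one,
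$$\max_{j\le m}\|\phi^{(j)}\|_\infty\le C_\alpha([\phi]_\alpha+\|\phi\|_2). \tag{15}$$
In particular, $A_\alpha<\infty$.

Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi(0)=1$, and put $\chi_R(u)=\chi(u/R)$. Suppose that $[\phi]_\alpha\le1$ and $\|\phi\|_\vee\le1$ on $[-R,R]$. By (15), the term $\phi^{(m)}\chi_R$ of $(\phi\chi_R)^{(m)}$ has $(\alpha-m)$-Hölder constant at most $1+CR^{-(\alpha-m)}$. The other terms in Leibniz's formula, and their first derivatives, are $O(1/R)$. Thus $\phi\chi_R$, extended by zero, satisfies
$$[\phi\chi_R]_\alpha\le1+CR^{-(\alpha-m)},\qquad\|\phi\chi_R\|_\vee\le1.$$
This proves the assertion about compact supports. It also shows that, for large $R$,
$$|\phi(0)|\le(A_\alpha+\eta/2)\max\{[\phi]_\alpha,\|\phi\|_\vee\},\qquad\phi\in\mathcal H_R.$$

Apply the Hahn–Banach theorem to the functional $(\phi,\phi)\mapsto\phi(0)$ on the diagonal of $\mathcal H_R\times L^2[-R,R]$. It extends to a functional $(\phi,\zeta)\mapsto T\phi+\int K_0\zeta$ dominated by $(A_\alpha+\eta/2)\max\{[\phi]_\alpha,\|\zeta\|_\vee\}$. Taking suprema separately over $\phi$ and $\zeta$ gives (14) for $K_0$, with $\eta/2$ in place of $\eta$.

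Approximate $K_0$ in $L^2$ by $K\in C_c^\infty(-R,R)$ with the same moments of orders $0,\dots,m$. This is possible because small errors in these moments can be corrected using $m+1$ fixed test functions. Subtracting the Taylor polynomial of $\phi$ gives $|\int(K-K_0)\phi|\le C_R\|K-K_0\|_2[\phi]_\alpha$. Hence (14) holds for $K$ close enough to $K_0$, and $\phi\equiv1$ gives $\int K=1$.

Finally, let $\alpha\le1$. If $[\phi]_\alpha\le1$ and $\phi(0)=a>0$, then $\phi^+\ge\phi_a:=(a-|u|^\alpha)^+$. Also
$$[\phi_a]_\alpha=1,\qquad\|\phi_a\|_2^2=\frac{4\alpha^2a^{2+1/\alpha}}{(\alpha+1)(2\alpha+1)}.$$
This proves (8). For $a=A_\alpha$ and $K_\alpha=\phi_a/\int\phi_a$, we may take $B=\int|u|^\alpha K_\alpha=a-1/\int\phi_a=A_\alpha-\|K_\alpha\|_2$. □

The last lemma is the basis of the lower bounds. It places a shift of size about $b$ in one of $M$ groups of errors, at a cost of roughly $e^{b^2/2}/M$ in the dominating coefficient.

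**Lemma 3.7** *Let $b\ge2$ and $0<\eta\le1/2$, and let $D_1,\dots,D_M$ be disjoint finite sets. Let real numbers $a_i$ satisfy $|a_i|(b+2)\le\eta$ and $\sum_{i\in D_j}(a_i^\pm)^2\le1$ for each $j$ and each sign. Let $\pi_b$ be the standard normal measure of $V=\{u:||u|-b|\le1/b\}$. There are random variables $U=(U_1,\dots,U_M)$ and $J\in\{0,\dots,M\}$, and a centered Gaussian vector $W$ independent of $(U,J)$, such that the variables*
$$\xi_i=a_iU_j+W_i,\qquad i\in D_j,\quad 1\le j\le M,$$
*have the following properties.*

*(a) Each $\xi_i$ is symmetric and differs from a standard normal variable by at most $\eta$.*

*(b) $P(J\ne0)\ge\eta/48$. Given $J=j\ge1$, $U_j$ is uniform on $V$ and independent of $(U_l)_{l\ne j}$.*

*(c) If $M\pi_b\ge1/2$, then $\xi$ is Gaussian with nonpositive correlations and is WOD with coefficient $1$. Otherwise, $\xi$ is WOD with coefficient $8(M\pi_b)^{-1}\exp\{\eta(b+1)^2/2\}$.*

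*Proof* Let $W$ be independent across the groups. On $D_j$, with $a=(a_i)_{i\in D_j}$, give it the covariance matrix $I-a^+(a^+)^{\mathsf T}-a^-(a^-)^{\mathsf T}$. This matrix is positive semidefinite because $a^+$ and $a^-$ are orthogonal and have length at most one.

Let $Z_1,\dots,Z_M$ be independent standard normal variables, independent of $W$, and put $\xi_i^0=a_iZ_j+W_i$. On $D_j$, the covariance matrix of $\xi^0$ is
$$I-a^+(a^-)^{\mathsf T}-a^-(a^+)^{\mathsf T}.$$
Thus $\xi^0$ has standard normal marginals and nonpositive correlations. By Slepian's inequality [17], its upper and lower orthant probabilities are at most those of independent standard normal variables.

Let $\gamma$ be the standard normal density and $\mu$ the uniform density on $V$. On $V$, the values of $\gamma$ differ by a factor of at most $e^2$. Hence $\mu\le e^2\gamma/\pi_b$.

*Case 1: $M\pi_b\ge1/2$.* Represent $\gamma$ as a mixture that gives weight $e^{-2}\pi_b$ to $\mu$. Take $U=Z$, and let $J$ be the first index drawn from the component $\mu$, with $J=0$ if there is none. Then $P(J\ne0)\ge1-\exp(-e^{-2}/2)>1/48$, and the other assertions are immediate.

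*Case 2: $M\pi_b<1/2$.* Independently of everything else, choose a uniform index $j$ and toss a coin with success probability $\eta/16$. Suppose that the coin succeeds, $|Z_j|\le1$, and no $Z_l$ lies in $V$. Then set $J=j$, and obtain $U$ from $Z$ by replacing $Z_j$ with an independent draw from $\mu$. Otherwise set $J=0$ and $U=Z$. Properties (a) and (b) hold, since $|U_j-Z_j|\le b+2$ and
$$P(J\ne0)\ge\frac{\eta}{16}\cdot\frac23\,(1-\pi_b)^{M-1}\ge\frac\eta{48}.$$

The events $\{J=j\}$, $j\ge1$, contribute to the density of $U$ on disjoint sets, because on $\{J=j\}$ only the $j$th coordinate lies in $V$. So this density is at most $(1+e^2/(M\pi_b))\prod_l\gamma(u_l)$. For every Borel set $E$, it follows that
$$P(\xi\in E)\le8(M\pi_b)^{-1}P(\xi^0\in E). \tag{16}$$

It remains to compare the marginals of $\xi$ and $\xi^0$. The density of $U_j$ is $\gamma+q(\mu-\nu)$, where $q=P(J=j)\le\eta/(16M)$ and $\nu\le2\gamma$ is the normal density conditioned on $[-1,1]$. Put $v=1-a_i^2\ge1/2$. With a fair independent sign, $\pm a_is+W_i$ has density
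$$\gamma_s(t)=(2\pi v)^{-1/2}\exp\Big(-\frac{t^2+a_i^2s^2}{2v}\Big)\cosh\frac{a_ist}{v}.$$
For $|s'|\le|s|\le b+1$ we have $\gamma_s\ge(1-a_i^2(b+1)^2)\gamma_{s'}$. Also $\int\gamma_s\nu(s)\,ds\le2\int\gamma_s\gamma(s)\,ds=2\gamma$. The density of $\xi_i$ therefore satisfies
$$\gamma+q\int\gamma_s(\mu-\nu)(s)\,ds\ge\{1-2qa_i^2(b+1)^2\}\gamma.$$
Since $2qa_i^2(b+1)^2\le1/2$ and $\sum_ia_i^2\le2M$,
$$\prod_i\{1-2qa_i^2(b+1)^2\}^{-1}\le\exp\{8qM(b+1)^2\}\le\exp\{\eta(b+1)^2/2\}.$$
Combining this with (16) and the orthant inequalities for $\xi^0$ proves (c). □

## 4 Proofs of main results

Assume (A₁) and (A₂). For large $n$ we have $1\le1/h_n\le n$, and hence
$$\log(ng(n))\le\log(ng(n)/h_n)\le2\log(ng(n)). \tag{17}$$
By Lemma 3.4, we can apply Lemma 3.3 to $\theta\mapsto a_n((j+\theta_1)h_n)$ for each integer $0\le j\le1/h_n$. Thus, if $n$ is large and $X_1,\dots,X_n$ are WOD with coefficient $g(n)$ and satisfy (12) with $N=N_n$, then
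$$P\Big(\sup_{0\le x\le1}\Big|\sum_ia_{ni}(x)X_i\Big|>(\|K\|_\oplus+4\eta)\sqrt{2vN_nz}\Big)\le2\Gamma\,\frac{g(n)}{h_n}\,e^{-z}. \tag{18}$$

*Proof of Theorem 2.1* By Lemma 3.4, it suffices to treat $S_n$. Fix $\eta\in(0,1)$ and put
$$z=4N_n/t_n,\qquad v=\eta^2t_n,\qquad y_n=ct_n\log t_n,\qquad X_{ni}=\varepsilon_i^{[y_n]}.$$
The range in (12) is $|s|\le2\Gamma/(\eta t_n)$. On this range, if $c$ is small enough,
$$y_n^{(2-p)^+}e^{2|s|y_n}\le y_n^{(2-p)^+}t_n^{4c\Gamma/\eta}=o(t_n).$$
So (10) implies (12) for large $n$. By (17) and (18),
$$P\Big(N_n^{-1}\sup_x\Big|\sum_ia_{ni}(x)X_{ni}\Big|>\sqrt8\,\eta(\|K\|_\oplus+4)\Big)\le Cn^{-2}. \tag{19}$$

For (i), we handle the remainder by Kronecker's lemma, as in [9]. By (9) and the monotonicity of $y_n$, for $i\le n$,
$$|\varepsilon_i-X_{ni}|\le\Delta_i:=(|\varepsilon_i|-y_i)^++E(|\varepsilon_i|-y_i)^+.$$
The hypothesis gives $\sum_iE\Delta_i/N_i<\infty$, so $N_n^{-1}\sum_{i\le n}\Delta_i\to0$ a.s. The $a_{ni}(x)$ are bounded and $\eta$ is arbitrary, so (19) and the Borel–Cantelli lemma prove (i).

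For (ii), Markov's inequality and $|a_n(x)|_1\le CN_n$ give
$$P\Big(N_n^{-1}\Big|\sum_ia_{ni}(x)(\varepsilon_i-X_{ni})\Big|>\eta\Big)\le Cy_n^{1-p}.$$
This bound and (19) are both summable. □

*Proof of Theorem 2.2* Fix $\eta\in(0,1/4)$ and apply Lemma 3.5 with $H=2\Gamma/\sigma$. Let $n_{k-1}<n\le n_k$ with $k$ large. Part (a) and (17) give $\rho_{n_k}/2\le\rho_n\le2\rho_{n_k}$. The variables $X_{k1},\dots,X_{kn}$ are nondecreasing functions of $\varepsilon_1,\dots,\varepsilon_n$, so they are WOD with coefficient $g(n)$. They satisfy (12) with $v=(1+\eta)\sigma^2$ and $z=(1+\eta)\ell_n$. By (18),
$$P\Big(N_n^{-1}\sup_x\Big|\sum_{i\le n}a_{ni}(x)X_{ki}\Big|>(1+\eta)(\|K\|_\oplus+4\eta)\sqrt2\sigma\rho_n\Big)\le2\Gamma n^{-1-\eta}.$$
The Borel–Cantelli lemma and Lemma 3.5(c) yield (4) on letting $\eta\downarrow0$.

For the second assertion, there is no remainder under (A₃)(i). Under (A₃)(ii), Markov's inequality gives the summable bound
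$$P\Big(N_n^{-1}\Big|\sum_{i\le n}a_{ni}(x)(\varepsilon_i-X_{ki})\Big|>\eta\rho_n\Big)\le C\rho_n^{p-2}(\log n)^{1-p}.\qquad\square$$

*Proof of Theorem 2.3* (i) We treat all sample sizes in a block of Lemma 3.5 together. Fix $\eta\in(0,1/4)$ and write $N=N_{n_k}$ and $\ell=\ell_{n_k}$. For integers $0\le j\le n_k/N$, put
$$a_i^{(j)}(\theta)=K\big((1+\theta_2)(j+\theta_1-i/N)\big),\qquad1\le i\le n_k.$$
Let $n_{k-1}<n\le n_k$ and $\tau_n\le x\le1-\tau_n$. For large $k$, the value $K((nx-i)/N_n)$ vanishes when $i>n$, because $\tau_n/h_n\to\infty$. Therefore
$$N_nS_n(x)=\sum_{i\le n_k}a_i^{(j)}(\theta)\varepsilon_i,\qquad\text{where } j+\theta_1=nx/N,\quad1+\theta_2=N/N_n.$$

If $K$ is supported in $[-R,R]$, only indices with $|j-i/N|\le R+1$ contribute. Moreover, Riemann sums give $N^{-1}|a^{(j)}(\theta)^\pm|_2^2\le\|K^\pm\|_2^2+o(1)$ uniformly. The weight conditions of Lemma 3.3 thus hold with a fixed $D$ and $\kappa=\|K\|_\oplus+\eta$. Take $H=\Gamma/\sigma$, $v=(1+\eta)\sigma^2$ and $z=(1+\eta)\ell$. Then
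$$P\Big(\max_j\sup_\theta\Big|\sum_ia_i^{(j)}(\theta)X_{ki}\Big|>(1+\eta)(\|K\|_\oplus+4\eta)\sigma\sqrt{2N\ell}\Big)\le2\Gamma e^{-\eta\ell}.$$
For large $k$, the right side is at most $C(\log n_k)^{-2}\le Ck^{-2}$.

Since $\ell_n=\log g(n)+\log n-\log N_n$, Lemma 3.5(a) gives $\ell_n\ge(1-2\eta)\ell$ and $N_n\ge N/(1+\eta)$ throughout the block, for large $k$. The Borel–Cantelli lemma and Lemma 3.5(c) now prove (5) on letting $\eta\downarrow0$.

(ii) We give the construction in a form that will also serve for Theorem 2.4. Let $Q\ge1$, and let $\phi_k$ be continuous functions supported in $[-R_k,R_k]$ with $\|\phi_k\|_\vee\le1$.

*Step 1: choice of sample sizes.* For each $\eta\in(0,1/2)$, infinitely many $n$ satisfy
$$\log g(\lfloor(1-\eta)n\rfloor)\ge(1-2\eta)\log g(n). \tag{20}$$
Otherwise, along a sequence $u_{j+1}=\lceil u_j/(1-\eta)\rceil$ we would have $\log g(u_j)\ge c(1-2\eta)^{-j}$ and $u_j=O((1-\eta)^{-j})$. This contradicts $\log g(n)=o(n)$, which follows from $\ell_n/N_n\to0$.

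*Step 2: the errors.* We define a new sequence $n_k$ inductively, starting from $n_0=d_0=1$. At stage $k$, put
$$\eta=\eta_k=\frac1{k+10},\qquad d_k=\tfrac12\min\{\eta_k,d_{k-1},1/n_{k-1}\},\qquad I_k=(1-2d_k,1-d_k).$$
Choose $n=n_k>2n_{k-1}$ satisfying (20) and $\tau_n\le d_k$, and large enough for the requirements below. Write $h,N,\ell$ for $h_n,N_n,\ell_n$.

Place $M=\lfloor d_k/(3QR_kh)\rfloor$ disjoint intervals $[z_{kj}-QR_kh,\,z_{kj}+QR_kh]$ in $I_k$. Set $b=b_k=\sqrt{2(1-5\eta)\ell}$ and
$$D_j=\{i:|i/n-z_{kj}|\le R_kh\},\qquad a_i=\frac{1-\eta}{\sqrt N}\,\phi_k\Big(\frac{z_{kj}-i/n}{h}\Big)\quad(i\in D_j).$$
For large $n$, Lemma 3.7 applies, by Riemann approximation and $\ell/N\to0$. Put $\varepsilon_i=\sigma\xi_i/(1+\eta)$ for $i\in\bigcup_jD_j$. These indices lie in $((1-\eta_k)n_k,n_k]$ and so exceed $n_{k-1}$.

Take different stages independent, and let all remaining errors be independent $N(0,\sigma^2)$ variables. By Lemma 3.7(a), the errors are centered, have variances at most $\sigma^2$, and satisfy (A₃)(i).

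*Step 3: the coefficients.* Let $G_k$ be the coefficient given by Lemma 3.7(c). We claim that $n_k$ can be chosen so that
$$G_1\cdots G_k\le g(\lfloor(1-\eta_k)n_k\rfloor). \tag{21}$$
If $M\pi_b\ge1/2$, then $G_k=1$, and (21) follows by induction and monotonicity. For the other case, note that for fixed $k$, as $n\to\infty$,
$$\log M=\log(1/h)+O(1),\qquad\log(1/\pi_b)=(1-5\eta)\ell+o(\ell). \tag{22}$$
Hence, for large $n$,
$$\log G_k\le(1+\eta)(1-5\eta)\ell-\log(1/h)+o(\ell)\le\log g(n)-3\eta\ell.$$
By (20), this is at most $\log g(\lfloor(1-\eta)n\rfloor)-\eta\ell$. So (21) holds once $\eta\ell\ge\log(G_1\cdots G_{k-1})$.

Coefficients multiply over independent families. If $k$ is the last stage that uses an index at most $n$, then $n>(1-\eta_k)n_k$. By (21), $\varepsilon_1,\dots,\varepsilon_n$ are WOD with coefficient $g(n)$. Thus $\{\varepsilon_i\}\in\mathcal W(g,\sigma)$.

If $g$ is bounded, (22) gives $M\pi_b\to\infty$, so every stage can be taken in the first case of Lemma 3.7. The sequence is then Gaussian with nonpositive correlations, and such sequences are NA by Joag-Dev and Proschan [18].

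*Step 4: equality in (5).* Take $Q=1$ and $\phi_k=K^+/\|K^+\|_2-K^-/\|K^-\|_2$, with $0/0=0$. Then $\int K\phi_k=\|K\|_\oplus$. Uniformly in $j$, as $k\to\infty$,
$$S_{n_k}(z_{kj})=(1+o(1))\,\sigma\|K\|_\oplus N_{n_k}^{-1/2}U_j+W_j',$$
where the $o(1)$ is deterministic and $W_j'$ is symmetric and independent of $(U,J)$. On $\{J=j\}$ we have $|U_j|\ge b_k-1$. Consequently, with probability at least $\eta_k/96$,
$$\max_j|S_{n_k}(z_{kj})|\ge(1-o(1))\sqrt2\,\sigma\|K\|_\oplus\rho_{n_k}.$$
These events are independent and $\sum_k\eta_k=\infty$. The second Borel–Cantelli lemma and part (i) complete the proof. □

*Proof of Theorem 2.4* In parts (i) and (ii), $h_n\to0$ and $N_n=nh_n$ increases to infinity. Also
$$\ell_n=\log\frac{g(n)}{h_n}=\lambda_n-\frac{\log(2\sigma^2\lambda_n/L^2)}{2\alpha+1}.$$
Thus $\ell_n\sim\lambda_n$, and $\ell_n\le\lambda_n$ for large $n$. Since $\psi_n=\sigma\sqrt{2\lambda_n/N_n}$,
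$$\sqrt2\sigma\rho_n\sim\psi_n,\qquad\sqrt2\sigma\rho_n\le\psi_n\quad\text{for large }n. \tag{23}$$
In particular, $\ell_n$ satisfies the conditions of Theorem 2.3.

(i) For $p=2+1/\alpha$ we have $\rho_n^p\asymp h_n^{2\alpha+1}\asymp\ell_n/n$. If $\log g(n)=O(n^{1-c})$, then $\rho_n$ decays at least like a power of $n$. Hence (A₃) holds under either moment hypothesis.

Take $K$ and $B$ from Lemma 3.6. This kernel satisfies (A₁) and has bounded variation, and the same is true of $K_\alpha$. Uniformly for $\tau_n\le x\le1-\tau_n$,
$$Ef_n(x)=\int K(u)f(x-h_nu)\,du+O\big(N_n^{-1}+n^{-\min(\alpha,1)}\big),$$
and the remainder is $o(\psi_n)$. Applying (14) to $u\mapsto f(x-h_nu)$ gives $\|Ef_n-f\|_{(n)}\le(B+o(1))\psi_n$. By (5) and (23), the upper limit in question is at most $B+\|K\|_\oplus\le A_\alpha+\eta$.

(ii) By Lemma 3.6, there are compactly supported $\phi_k$, admissible in (6), with $0<\phi_k(0)\to A_\alpha$. Construct the errors by Steps 1–3 above, with $Q=1+2^{1/(\alpha-m)}$. As in the Gaussian lower bounds of [4, 5], we use disjoint bumps with unknown signs $\theta_{kj}=\pm1$:
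$$f_\theta(x)=\sum_{k,j}\theta_{kj}s_k\,\phi_k\Big(\frac{z_{kj}-x}{h_{n_k}}\Big),\qquad s_k=\frac{1-\eta_k}{1+\eta_k}\cdot\frac{\sigma b_k}{\sqrt{N_{n_k}}}.$$
By (23), $s_k\sim\psi_{n_k}$, and $s_k\le\psi_{n_k}$ for all $k$ if $n_1$ is large. So each bump has seminorm at most $L$.

We first check that $f_\theta\in\Sigma(\alpha,L)$. A bump supported in an interval of half-length $w$ has $m$th derivative bounded by $Lw^{\alpha-m}$. Two such intervals, with half-lengths $w$ and $w'$, are at a distance $d\ge(Q-1)(w+w')$. Then $d^{\alpha-m}\ge w^{\alpha-m}+w'^{\,\alpha-m}$, so every finite sum of bumps has seminorm at most $L$. By (15) and the disjointness of the supports, the series converges in $C^m[0,1]$, which proves the claim.

Now let the $\theta_{kj}$ be independent fair signs, independent of the construction of the errors. Let $\mathcal F_k$ be generated by $\varepsilon_1,\dots,\varepsilon_{n_k}$ and the signs of the first $k$ stages. Put
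$$E_k=\Big\{\max_j|\hat f_{n_k}(z_{kj})-f_\theta(z_{kj})|\ge s_k\phi_k(0)\Big\}.$$
For $l>k$, the interval $I_l$ lies in $(1-1/n_k,1)$ and contains no point $i/n_k$. Therefore $E_k\in\mathcal F_k$.

Condition on $\mathcal F_{k-1}$ and on the event $\{J=j\}$ of stage $k$, where $j\ge1$. In the sample of size $n_k$,
$$Y_i=\frac{\sigma}{1+\eta_k}(a_iT+W_i)\quad(i\in D_j),\qquad T=b_k\theta_{kj}+U_j.$$
The pair $(\theta_{kj},U_j)$ enters this sample only through $T$. By Lemma 3.7(b), the pair is conditionally independent of all the other variables that enter the sample.

For either value of $\theta_{kj}$, the event $\{|T|\le1/b_k\}$ has conditional probability $1/2$, and on this event $T$ is uniform on $[-1/b_k,1/b_k]$. Given this event, $\theta_{kj}$ is therefore a fair sign independent of the sample. So $\theta_{kj}\hat f_{n_k}(z_{kj})\le0$ with conditional probability at least $1/2$, and then $E_k$ occurs. It follows that
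$$P(E_k\mid\mathcal F_{k-1})\ge\tfrac14P(J\ne0)\ge\eta_k/192.$$

By Lévy's conditional Borel–Cantelli lemma, $E_k$ occurs infinitely often a.s. By Fubini's theorem, the same holds for some fixed $\theta$. Since $z_{kj}\in[\tau_{n_k},1-\tau_{n_k}]$ and $s_k\phi_k(0)/\psi_{n_k}\to A_\alpha$, this proves (ii).

(iii) Choose $c\in(0,1)$ and integers $u_k$ with $u_{k+1}>2u_k$ and $\log g(u_k)\ge2cu_k$. Let $\phi\in\Sigma(\alpha,L)$ satisfy $0\le\phi\le\sigma$ and be positive exactly on $(1/2,(1+c)/2)$. With independent fair signs $\zeta_k$, put
$$\varepsilon_i=\zeta_k\,\phi(i/(2u_k))\quad\text{for }u_k<i<(1+c)u_k,$$
and let all other errors be zero.

For $u_k<n\le u_{k+1}$, at most $2cu_k$ of the first $n$ errors are nonzero. For each of them, a half-line has probability zero or at least $1/2$. So these errors are WOD with coefficient $2^{2cu_k}\le g(n)$.

At sample size $2u_k$, the data under $(f,\zeta_k)=(\phi,-1)$ and under $(f,\zeta_k)=(-\phi,1)$ coincide. Fix $x$ with $\phi(x)>0$. The probabilities of $\{|\hat f_{2u_k}(x)-f(x)|\ge\phi(x)\}$ under $f=\phi$ and $f=-\phi$ then sum to at least $1/2$ for every $k$. □

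*Proof of Theorem 2.5* The case $\alpha\le1$ is contained in Lemma 3.6. Let $\alpha>1$. Rescaling the argument and the values of $\phi$ gives
$$\phi(0)\le A_\alpha^0\big([\phi]_\alpha\|\phi\|_2^{2\alpha}\big)^{1/(2\alpha+1)},\qquad\phi(0)\le A_\alpha\big([\phi]_\alpha\|\phi\|_\vee^{2\alpha}\big)^{1/(2\alpha+1)}. \tag{24}$$
The first inequality and $\|\phi\|_2\le\sqrt2\|\phi\|_\vee$ give the upper bound on $A_\alpha$.

By (15), the Arzelà–Ascoli theorem and Fatou's lemma, $A_\alpha^0$ is attained by some $\phi_0$. After symmetrization, $\phi_0$ is even, and (24) forces $[\phi_0]_\alpha=\|\phi_0\|_2=1$. If $\phi_0$ takes a negative value, then $\|\phi_0\|_\vee<1$, and the second inequality in (24) gives $A_\alpha^0<A_\alpha$. The classical extremal function is studied in detail by Leonov [19]. We need only its change of sign, which we prove directly. Suppose, to the contrary, that $\phi_0\ge0$.

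*Case $\alpha>2$.* Let $\zeta_R(u)=u^2\chi_R(u)$, with $\chi_R$ as in Lemma 3.6. Then $[\zeta_R]_\alpha=CR^{2-\alpha}$. Applying (24) to $\phi_0-t\zeta_R$ gives
$$1\le(1+tCR^{2-\alpha})\,\|\phi_0-t\zeta_R\|_2^{2\alpha},\qquad t>0.$$
Letting $t\downarrow0$, we get $2\alpha\int\phi_0\zeta_R\le CR^{2-\alpha}$. As $R\to\infty$, Fatou's lemma yields $\int u^2\phi_0(u)\,du=0$, which is impossible.

*Case $1<\alpha\le2$.* Put $F(t)=2^{\alpha-2}\operatorname{sgn}(t)|t|^{\alpha-1}$. By concavity, $|F(t)-F(t')|\le|t-t'|^{\alpha-1}$. Since $\phi_0'$ is odd and $[\phi_0]_\alpha=1$, we have $\phi_0'(t)\ge-F(t)$ for $t\ge0$. Define $u_0>0$ by $\int_0^{u_0}F=\phi_0(0)$.

Let $T$ be the odd $1$-Lipschitz function that equals $\min(t,2u_0-t)$ on $[0,2u_0]$, continues with one negative triangular piece of slopes $\mp1$, and then vanishes. Choose the width of that piece so that the even function
$$\zeta(u)=\phi_0(0)-\int_0^uF(T(t))\,dt$$
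has compact support. Then $[\zeta]_\alpha\le1$ and $\zeta(0)=\phi_0(0)$. Moreover, $0<\zeta\le\phi_0$ on $(-u_0,u_0)$, and $\zeta\le0$ elsewhere.

By (24), $\|(1-t)\phi_0+t\zeta\|_2\ge1$ for $0\le t\le1$, so $\int\phi_0(\zeta-\phi_0)\ge0$. The integrand is nonpositive, and hence $\phi_0=\zeta$ on $(-u_0,u_0)$. But then $\phi_0(u_0)=0$ and $\phi_0'(u_0)=-F(u_0)<0$, which contradicts $\phi_0\ge0$. □
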